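\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\mathbb{E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Rem}{\mathcal{R}}

\begin{document}

\title[High Powers of Elliptic Matrices]{Singular Values of High Powers of Elliptic Random Matrices and a Nonlocal Perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a normalized real $N\times N$ elliptic random matrix with parameter $|\rho|<1$ and finite third moments, and let $|\lambda_1|\ge\dots\ge|\lambda_N|$ be the moduli of its eigenvalues. We determine how the bulk singular values $s_k(A^m)$ differ from $|\lambda_k|^m$ when $m$ is large. If $k/N\to\alpha\in(0,1)$ and $m\to\infty$, then in probability
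$$\frac1N\sum_{j\le k}\log\frac{s_j(A^m)^2}{|\lambda_j|^{2m}}\to I(\alpha),$$
where $I(\alpha)$ is the nonlocal perimeter, with kernel $|z-w|^{-2}$, of a circular cut of the limiting ellipse. The exponent $m$ may grow like any power of $N$, and at an arbitrary rate for Gaussian entries. For $m\le N^{1/1000}$ we also prove that $s_k(A^m)^2/|\lambda_k|^{2m}\to e^{I'(\alpha)}$. The first result extends to powers of any nonconstant polynomial in $A$, with finitely many values of $\alpha$ excluded.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real $N\times N$ random matrix whose entries have laws independent of $N$ and satisfy the following conditions:
\begin{enumerate}
\item the pairs $(X_{ij},X_{ji})$, $i<j$, are independent and identically distributed;
\item for $i\ne j$ we have $\Exp X_{ij}=0$, $\Exp X_{ij}^2=1$, $\Exp|X_{ij}|^3<\infty$ and $\Exp X_{ij}X_{ji}=\rho$, where $-1<\rho<1$;
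\item the diagonal entries are i.i.d., centered, of finite variance, and independent of the other entries.
\end{enumerate}
We speak of the \emph{Gaussian case} if all entries are jointly Gaussian and have positive variance. Put $A=X/\sqrt N$ and $c=1-\rho^2$. The empirical distribution of the eigenvalues of $A$ converges to the uniform probability measure $\mu$ on the ellipse $\El$ with semi-axes $1+\rho$ and $1-\rho$ \cite{NO}. Our subject is the singular values $s_1\ge\dots\ge s_N$ of the powers of $A$.

Let $\mathbf s_1,\mathbf s_2$ be free standard semicircular elements of a tracial von Neumann algebra with trace $\tau$, and let
$$x=\sqrt{(1+\rho)/2}\;\mathbf s_1+i\sqrt{(1-\rho)/2}\;\mathbf s_2 .$$
Denote by $F_m$ the distribution of $x^mx^{*m}$. In the Gaussian case this is the limit of the expected spectral distribution of $A^mA^{*m}$ for fixed $m$. For $\rho=0$ it is the Fuss--Catalan distribution \cite{AGT}. Alexeev and Tikhomirov \cite{AT} determined $F_2$ for all $\rho$ in terms of type B Narayana polynomials, and proposed to pass to higher powers.

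For large $m$, general theory gives the exponential order. Yamamoto \cite{Y} proved that $s_k(M^m)^{1/m}\to|\lambda_k(M)|$ for every fixed matrix $M$, and Haagerup and Schultz \cite{HS} proved the analogue for operators such as $x$. These theorems say nothing about the ratio $s_k(M^m)/|\lambda_k(M)|^m$, which records the non-normality of $M$, and they are not uniform in the dimension. We show that for elliptic matrices this ratio is governed by a geometric functional.

Let $p$ be a nonconstant complex polynomial; the main case is $p(z)=z$. Define
\begin{equation}\label{eq:J}
u(r)=\mu\{|p|>r\},\qquad
J(r)=(1-\rho^2)\iint_{|p(z)|>r\ge|p(w)|}\frac{\mu(dz)\,\mu(dw)}{|z-w|^2}.
\end{equation}
Up to a constant factor, $J(r)$ is the fractional perimeter of $\{|p|>r\}$ inside $\El$, with the kernel $|z-w|^{-2-s}$ of \cite{CRS} taken at $s=0$. For $0<\alpha<1$ let $r(\alpha)$ be the solution of $u(r)=\alpha$, and put
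$$I(\alpha)=J(r(\alpha)).$$
We call $r$ \emph{regular} if $0<u(r)<1$ and $p'$ has no zero on the curve $|p|=r$. Thus $r(\alpha)$ is regular for all but finitely many $\alpha$, and for all $\alpha$ if $p(z)=z$. We label the eigenvalues of $A$ so that $|p(\lambda_1)|\ge\dots\ge|p(\lambda_N)|$.

\begin{theorem}\label{th:main}
Fix $K>0$ and an interval $[\alpha_1,\alpha_2]\subset(0,1)$ on which $r(\alpha)$ is regular. There are $C,\gamma>0$ such that, with probability tending to one,
$$\left|\frac1N\sum_{j\le k}\log\frac{s_j(p(A)^m)^2}{|p(\lambda_j)|^{2m}}-I\Big(\frac kN\Big)\right|\le C\left(\frac{\log^3m}{m}+N^{-\gamma}\right)$$
simultaneously for all $\alpha_1N\le k\le\alpha_2N$ and all $2\le m\le N^K$. In the Gaussian case this holds simultaneously for all $m\ge2$.
\end{theorem}

The sum is nonnegative by Weyl's inequality, so the theorem computes the defect in that inequality. For powers of $A$ itself we can also resolve individual singular values.

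\begin{theorem}\label{th:single}
Let $p(z)=z$ and $0<\alpha<1$. The function $I$ is continuously differentiable on $(0,1)$, and the following statements hold.
\begin{enumerate}
\item If $Q_m(\alpha)$ is a $(1-\alpha)$-quantile of $F_m$, then $Q_m(\alpha)/r(\alpha)^{2m}\to e^{I'(\alpha)}$ as $m\to\infty$.
\item If $m\to\infty$, $m\le N^{1/1000}$ and $k/N\to\alpha$, then in probability
$$\frac{s_k(A^m)^2}{|\lambda_k|^{2m}}\to e^{I'(\alpha)} .$$
The same is true with $r(k/N)$ in place of $|\lambda_k|$.
\end{enumerate}
\end{theorem}

The constant is elementary while the circle of radius $r=r(\alpha)$ lies inside the ellipse. If $r<1-|\rho|$, then $r^2=(1-\rho^2)(1-\alpha)$ and
\begin{equation}\label{eq:explicit}
e^{I'(\alpha)/2}=\frac{2r}{(1-\rho)\sqrt{(1+\rho)^2-r^2}+(1+\rho)\sqrt{(1-\rho)^2-r^2}} .
\end{equation}
For $\rho=0$ we get $I(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, and part (1) reduces to a statement about the explicit Fuss--Catalan laws.

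The limiting case $m=\infty$ of Theorem \ref{th:main} concerns eigenvectors.

\begin{theorem}\label{th:angles}
Under the assumptions of Theorem \ref{th:main} the following holds with probability tending to one. Let $\alpha_1N\le k\le\alpha_2N$ and $|p(\lambda_k)|-|p(\lambda_{k+1})|\ge N^{-K}$. Then the principal angles $\theta_j$ between the spectral subspaces of $A$ for $\lambda_1,\dots,\lambda_k$ and for $\lambda_{k+1},\dots,\lambda_N$ satisfy
$$\prod_j\sin^2\theta_j=\exp\big(-N I(k/N)+O(N^{1-\gamma})\big),$$
uniformly in $k$. In the Gaussian case it suffices that $|p(\lambda_k)|>|p(\lambda_{k+1})|$.
\end{theorem}

All three theorems come from one log-determinant. For a matrix $M$ write $|M|^2=M^*M$, and with $f=(p/r)^m$ put
$$\Phi_m(M,r)=\log\det(1+|f(M)|^2),\qquad D_m(M,r)=\Phi_m(M,r)-\sum_\lambda\log^+|f(\lambda)|^2,$$
where $\lambda$ runs over the eigenvalues of $M$. In Sections \ref{sec:tri} and \ref{sec:per} we compute $D_m$ in a Gaussian triangular model by inserting the eigenvalues one at a time. Section \ref{sec:mod} transfers the result to $A$ when $m$ is at most a small power of $N$. Section \ref{sec:high} shows that $D_m/N$ hardly changes after that, and Section \ref{sec:single} extracts individual singular values.

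Throughout, $\Lambda$ is a compact interval of regular values. Each statement is proved for all such intervals, so we may enlarge $\Lambda$ slightly when applying it. Constants $C$ may depend on $p$, $\Lambda$, $K$ and the laws of the entries, but not on $m$ or $N$.

\section{Triangular Matrices}\label{sec:tri}

Put $\sigma=c/N$. For a finite ordered set $S\subset\mathbb C$, let $T_S$ be the upper triangular matrix with diagonal $S$ and with independent circular complex Gaussian entries of variance $\sigma$ above the diagonal. The next lemma is known. Its second part goes back to Chalker and Mehlig \cite{CM} for expectations and to Bourgade and Dubach \cite{BD} for laws.

\begin{lemma}\label{lem:tri}
\textup{(a)} If $S'$ is a reordering of $S$, then $T_S$ and $T_{S'}$ can be coupled so as to be unitarily equivalent.

\textup{(b)} Let $z\notin S$, and let $\xi$ be a vector of independent circular Gaussian entries of variance $\sigma$, independent of $T_S$. Each of $1+\|(z-T_S)^{-1}\xi\|^2$ and $1+\|\xi^*(z-T_S)^{-1}\|^2$ has the law of
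$$\prod_{w\in S}\Big(1+\frac{\sigma\chi_w}{|z-w|^2}\Big),$$
where the $\chi_w$ are independent exponential variables of mean one.
\end{lemma}

\begin{proof}
(a) It suffices to exchange two adjacent points. The block $\left(\begin{smallmatrix}w&a\\0&w'\end{smallmatrix}\right)$ is conjugate to $\left(\begin{smallmatrix}w'&a\\0&w\end{smallmatrix}\right)$ by a unitary matrix that depends only on $a,w,w'$. Given $a$, this conjugation preserves the joint law of the other Gaussian entries.

(b) Solve $(z-T_S)y=\xi$ from the last coordinate upwards. Given $y_i$ for $i>j$, the coordinate $y_j$ is circular Gaussian with variance $\sigma(1+\sum_{i>j}|y_i|^2)/|z-w_j|^2$, where $w_j$ is the $j$th point of $S$. This gives the product. The row version is symmetric.
\end{proof}

Let $M$ be a matrix with simple eigenvalues, let $z$ be one of them, and let $M'$ be the restriction of $M$ to the spectral subspace of the others. For a function $g$ that is analytic and nonzero near the spectrum, put
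$$P_g=\frac{\det(1+|g(M)|^2)}{\det(1+|g(M')|^2)} .$$
This ratio is invariant under unitary conjugation of $M$, and $P_g=|g(z)|^2P_{1/g}$. If $l^*M=zl^*$ and $l\neq0$, then $M'$ acts on $l^\perp$. The Schur complement formula therefore gives
\begin{equation}\label{eq:var}
P_g=\|l\|^2\min\big\{\|v\|^2+\|g(M)v\|^2:\ l^*v=1\big\}\ge1 .
\end{equation}

\begin{lemma}\label{lem:sandwich}
Suppose that
$$M=\begin{pmatrix}M_1&\xi_1&*\\0&z&\xi_2^*\\0&0&M_2\end{pmatrix}.$$
Let $e_0$ be the middle basis vector and let $y^*=\xi_2^*(z-M_2)^{-1}$. Then
$$-\|y^*g(M_2)^{-1}\|^2\le\log P_g-\log(1+\|y\|^2)\le\|g(M)e_0\|^2 .$$
\end{lemma}

\begin{proof}
We can take $l=(0,1,y)$ in \eqref{eq:var}. The choice $v=e_0$ gives the upper bound. If $v=(v_1,v_0,v_2)$ and $l^*v=1$, then $1=v_0+y^*g(M_2)^{-1}(g(M)v)_2$. By the Cauchy--Schwarz inequality,
$$1\le\big(1+\|y^*g(M_2)^{-1}\|^2\big)\big(\|v\|^2+\|g(M)v\|^2\big),$$
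which gives the lower bound.
\end{proof}

Take a square lattice with cells of area $\pi\sigma$, translated so as to avoid the zeros of $p$. Let $S_t$ be the set of its points in $t\El$, so that $|S_t|\sim t^2N$. The next lemma expresses the known fact that $x$ is a DT-element in the sense of Dykema and Haagerup \cite{DH}.

\begin{lemma}\label{lem:DT}
For $t>0$, the matrix $T_{S_t}$ converges in expected $*$-moments to $tx$ as $N\to\infty$.
\end{lemma}

\begin{proof}
By scaling we may take $t=1$. Let $G$ be the complex $N\times N$ matrix with density proportional to $\exp(-\sigma^{-1}(\Tr GG^*-\rho\operatorname{Re}\Tr G^2))$. It is obtained from the formula for $x$ by substituting two independent GUE matrices. Hence it converges to $x$ in $*$-moments, and its eigenvalue distribution converges to $\mu$ \cite{NO}.

Both $\Tr G^2$ and the Jacobian of the Schur decomposition depend only on the spectrum $S$ of $G$. So, given $S$, the Schur form of $G$ has the law of $T_S$. After adding or removing $o(N)$ points, match $S$ with $S_1$ so that the sum of the squared distances is $o(N)$. Reorder by Lemma \ref{lem:tri}(a) and use the same entries above the two diagonals. The two matrices then differ by $o(\sqrt N)$ in Hilbert--Schmidt norm, and their operator norms have bounded moments. Their limiting $*$-moments therefore agree.
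\end{proof}

\section{The Perimeter}\label{sec:per}

Define
$$\phi_m(r)=\tau\log(1+|f(x)|^2),\quad \ell(r)=\int\log^+\frac{|p|}{r}\,d\mu,\quad \Rem_m=\phi_m-2m\ell-J .$$

\begin{prop}\label{prop:free}
For $m\ge2$ and $r\in\Lambda$ we have $|\Rem_m(r)|\le Cm^{-1}\log^2m$. If $p(z)=z$, then $J$ is continuously differentiable on $\Lambda$, and $\Rem_m'\to0$ uniformly on $\Lambda$.
\end{prop}

We begin with some geometry. Fix $r\in\Lambda$ and put $d(z)=\big||p(z)|-r\big|$. We write $w\nsim z$ if exactly one of $|p(z)|$ and $|p(w)|$ exceeds $r$. For $t\le2$ and $z\in2\El$ let
$$U_t(z)=\frac1\pi\int_{w\in t\El,\ w\nsim z}\frac{d^2w}{|z-w|^2} .$$
For $s$ near $\Lambda$, the curve $|p|=s$ is smooth and meets the interior of $\El$. On this curve $|p'|$ is bounded above and below, and its length inside any disc of radius $h$ is at most $Ch$. Also, $p$ is Lipschitz on bounded sets. The coarea formula now gives, for small $h$,
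\begin{gather}
\operatorname{area}\{d\le h\}\le Ch,\qquad U_t(z)\le2\log\frac{C}{d(z)},\label{eq:geo1}\\
\int_{d(w)\le h}\frac{d^2w}{|z-w|^2}\le\frac{Ch}{d(z)}\quad\text{if }d(z)\ge2h,\label{eq:geo2}\\
h/C\le u(r)-u(r+h)\le Ch,\qquad|J(r+h)-J(r)|\le Ch\log(1/h).\label{eq:geo3}
\end{gather}
For the last bound, note that a pair counted at only one of the levels $r$ and $r+h$ has a point between the two curves, and apply \eqref{eq:geo1}. The finiteness of $J$ also follows from \eqref{eq:geo1}.

Put $\delta=C_0m^{-1}\log m$, where $C_0$ is a large constant. The main estimate describes the effect of one new eigenvalue.

\begin{lemma}\label{lem:step}
Let $m$ be large, and let $N$ be large depending on $m$. For $S\subset S_2$ and $z\in S_2\setminus S$ put
$$\Delta=\Exp D_m(T_{S\cup\{z\}},r)-\Exp D_m(T_S,r).$$
If $d(z)\ge4\delta$, then
$$\Big|\Delta-\sum_{w\in S,\ w\nsim z}\frac{\sigma}{|z-w|^2}\Big|\le\frac{C\delta}{d(z)} .$$
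If $d(z)<4\delta$, then $0\le\Delta\le C\log m$.
\end{lemma}

\begin{proof}
Let $M=T_{S\cup\{z\}}$. Put $g=f$ if $|p(z)|\le r$, and $g=1/f$ otherwise. Placing $z$ last, we see that $\Delta=\Exp\log P_g$. By Lemma \ref{lem:tri}(a), this expectation can be computed in any order. We use one order for the upper bound and another for the lower bound.

Suppose that $d(z)\ge4\delta$. Split $S$ into $S^0=S\cap\{d<2\delta\}$, the set $S^-$ of the remaining points $w\nsim z$, and the set $S^+$ of all other points. The level set $d=\delta$ consists of a part $\Gamma^+$ on the side of $z$ and a part $\Gamma^-$ on the opposite side. We have $|g|\le e^{-m\delta/C}$ on $\Gamma^+$ and $|1/g|\le e^{-m\delta/C}$ on $\Gamma^-$.

Every $\zeta\in\Gamma^\pm$ is at distance at least $\delta/C$ from $S^\pm\cup\{z\}$. Comparing a lattice sum with an integral, we get
\begin{equation}\label{eq:prod}
\prod_{w\in S^\pm}\Big(1+\frac{\sigma}{|\zeta-w|^2}\Big)\le\exp\Big(2\log\frac C\delta\Big)\le C\delta^{-2}.
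\end{equation}
Below, $\Gamma^\pm$ is oriented as the boundary of the region $\{d>\delta\}$ on its own side. Cauchy's formula is valid also in the unbounded region, since $1/f$ is analytic there and vanishes at infinity.

First use the order $(S^+,z,S^0\cup S^-)$. In the notation of Lemma \ref{lem:sandwich},
$$g(M)e_0=\frac1{2\pi i}\int_{\Gamma^+}\frac{g(\zeta)}{\zeta-z}\big((\zeta-M_1)^{-1}\xi_1,\,1,\,0\big)\,d\zeta .$$
By Lemma \ref{lem:tri}(b) and \eqref{eq:prod}, we have $\Exp\|g(M)e_0\|^2\le C\delta^{-4}e^{-m\delta/C}\le\delta$ once $C_0$ is large. Hence
$$\Delta\le\sum_{w\in S^0\cup S^-}\frac{\sigma}{|z-w|^2}+\delta .$$
Next use the order $(S^+\cup S^0,z,S^-)$. Now
$$y^*g(M_2)^{-1}=\frac1{2\pi i}\int_{\Gamma^-}\frac{\xi_2^*(\zeta-M_2)^{-1}}{g(\zeta)(z-\zeta)}\,d\zeta ,$$
and the expected squared norm is again at most $\delta$. Since $\log(1+a)\ge a-a^2$ for $a\ge0$,
$$\Delta\ge\sum_{w\in S^-}\frac{\sigma}{|z-w|^2}-C\sigma\delta^{-4}-\delta .$$
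The sum over $S^0$ is at most $C\delta/d(z)$ by \eqref{eq:geo2}. As $d(z)\le C$ and $\sigma\to0$, the first claim follows.

Now suppose that $d(z)<4\delta$. Then $\Delta\ge0$ by \eqref{eq:var}. Put $r'=r+8\delta$ and $\tilde f=(p/r')^m$. By \eqref{eq:var}, $P_g\le P_f\le(r'/r)^{2m}P_{\tilde f}$. The first claim applies at the level $r'$ and gives $\Exp\log P_{\tilde f}\le C\log(1/\delta)$. Thus $\Delta\le C\log m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
We may assume that $m$ is large. Let $t(z)=\min\{t:z\in t\El\}$, and define
$$J_t(r)=\frac1{\pi^2c}\iint_{\substack{z,w\in t\El\\|p(z)|>r\ge|p(w)|}}\frac{d^2z\,d^2w}{|z-w|^2}=\frac1{\pi c}\int_{t\El}U_{t(z)}(z)\,d^2z .$$
In the second expression each pair is counted at its point with the larger value of $t(\cdot)$. By Lemma \ref{lem:DT} the limit
$$\Rem_m(t,r)=\lim_{N\to\infty}\frac1N\Exp D_m(T_{S_t},r)-J_t(r)$$
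exists. It equals $0$ at $t=0$ and $\Rem_m(r)$ at $t=1$.

Insert the lattice points in the order of increasing $t(z)$, apply Lemma \ref{lem:step} at every step, and let $N\to\infty$. On $\{d\ge4\delta\}$ the sum in that lemma converges uniformly to $U_{t(z)}(z)$. On $\{d<4\delta\}$ both $\Delta$ and $U_{t(z)}(z)$ are $O(\log(1/d(z)))$. Hence, for $0\le t_1<t_2\le2$,
\begin{equation}\label{eq:layer}
|\Rem_m(t_2,r)-\Rem_m(t_1,r)|\le C\int_{t_2\El\setminus t_1\El}\varepsilon(d(z))\,d^2z,
\end{equation}
where $\varepsilon(d)=\log(1/d)$ for $d<4\delta$, and $\varepsilon(d)=\delta/d$ otherwise. For $t_1=0$ and $t_2=1$ the right side is at most $C\delta\log(1/\delta)$ by \eqref{eq:geo1}. This proves the first assertion.

Let $p(z)=z$. Scaling gives $J_t(r)=t^2J(r/t)$ and $\Rem_m(t,r)=t^2\Rem_m(r/t)$. Thus a derivative in $r$ can be found by adding a thin layer of eigenvalues to the ellipse. Use the coordinates $z=tz_\theta$, where $z_\theta=e^{i\theta}+\rho e^{-i\theta}$, so that $d^2z=ct\,dt\,d\theta$. Since $|z_\theta|^2=1+\rho^2+2\rho\cos2\theta$, for $t$ near $1$ we have
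\begin{equation}\label{eq:arc}
\operatorname{meas}\{\theta\in[0,2\pi]:d(tz_\theta)\le h\}\le C\sqrt h .
\end{equation}
(If $\rho=0$, then $\Lambda\subset(0,1)$ and the set is empty for small $h$.)

By \eqref{eq:geo1} and \eqref{eq:arc}, the functions $\theta\mapsto U_t(tz_\theta)$ are uniformly integrable. Their integrals are therefore continuous in $t$. So $J_t(r)$ is continuously differentiable in $t$ near $1$, and $J$ is continuously differentiable.

Finally, \eqref{eq:arc} gives $\int\varepsilon(d(tz_\theta))\,d\theta\le C\sqrt\delta\log(1/\delta)$. Divide \eqref{eq:layer} by $t_2-t_1$, take $t_1=1$ and let $t_2\to1$. We obtain
$$|2\Rem_m(r)-r\Rem_m'(r)|\le C\sqrt\delta\log(1/\delta),$$
and hence $\Rem'_m\to0$ uniformly.
\end{proof}

\begin{remark}
The law of $|z_\theta|^2$ for uniform $\theta$ also occurs for squares. Its $n$th moment is $\sum_j\binom nj^2\rho^{2j}$, the type B Narayana polynomial that appears as a free cumulant in \cite{AT}.
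\end{remark}

\begin{example}
Let $p(z)=z$ and $r<1-|\rho|$. For $|z|>r$,
$$\frac1\pi\int_{|w|<r}\frac{d^2w}{|z-w|^2}=\log\frac{|z|^2}{|z|^2-r^2}.$$
Let $R=R(\theta)$ be the polar radius of $\partial\El$, so $R^{-2}=(1+\rho)^{-2}\cos^2\theta+(1-\rho)^{-2}\sin^2\theta$. Radial integration gives
$$J(r)=\frac1{2\pi c}\int_0^{2\pi}\big[R^2\log R^2-(R^2-r^2)\log(R^2-r^2)-r^2\log r^2\big]\,d\theta .$$
Since $\alpha=1-r^2/c$, it follows that
$$I'(\alpha)=\frac1{2\pi}\int_0^{2\pi}\log\frac{r^2R^{-2}}{1-r^2R^{-2}}\,d\theta .$$
For $a,b>0$ the mean of $\log(a^2\cos^2\theta+b^2\sin^2\theta)$ is $2\log\frac{a+b}2$. Applying this to the numerator and the denominator gives \eqref{eq:explicit}.
\end{example}

\section{Moderate Powers}\label{sec:mod}

We now return to the matrix $A$. The method of this section combines linearization, as in \cite{HT}, with Lindeberg's replacement argument, as in \cite{Ch}. We use three known results.

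\begin{prop}[{\cite[Theorem 1.9]{NO}}]\label{prop:lsv}
For every $b>0$ and every bounded set of $z\in\mathbb C$ there is $a>0$ such that, for large $N$ and every $z$ in this set, $\Pr\{s_N(A-z)\le N^{-a}\}\le N^{-b}$.
\end{prop}

\begin{prop}[{\cite[Theorem 2.8]{BBH}}]\label{prop:bbh}
Let $H=H_0+\sum_jg_jH_j$, where the $H_j$ are Hermitian matrices and the $g_j$ are independent standard real Gaussian variables. Let $H_{\rm free}$ be obtained by replacing the $g_j$ with free standard semicircular elements. Then for $\eta>0$
$$\big\|\Exp(H-i\eta)^{-1}-(\mathrm{id}\otimes\tau)(H_{\rm free}-i\eta)^{-1}\big\|\le\eta^{-5}\,\Big\|\sum_{j\ge1}H_j^2\Big\|\,\|\operatorname{Cov}(H)\|,$$
where $\operatorname{Cov}(H)$ is the covariance matrix of the entries of $H$.
\end{prop}

The third result concerns $x$, which is the sum of a circular element of variance $1-|\rho|$ and an element free from it. By \cite{HL}, the symmetrized law of $|x-z|$ is a free convolution with a semicircle law of that variance. By \cite{Bi}, its density is bounded by a constant depending only on $\rho$. Hence
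\begin{equation}\label{eq:wegner}
\tau\big(\mathbf 1_{[0,h)}(|x-z|)\big)\le Ch\qquad(z\in\mathbb C,\ h>0).
\end{equation}

Put $q=\deg p$ and $\kappa=1/(300q)$. From now on we work on the event $\|A\|\le N$, whose probability tends to one.

\begin{prop}\label{prop:mod}
With probability tending to one,
$$\Big|\frac1N\Phi_m(A,r)-\phi_m(r)\Big|\le N^{-4\kappa}\qquad\text{for all }m\le N^\kappa\text{ and }r\in\Lambda .$$
\end{prop}

Factor $B=p(A)/r=B_q\cdots B_1$, where $B_j=b(A-a_j)$, the $a_j$ are the roots of $p$, and $1/C\le|b|\le C$. Extend $B_j$ periodically and put $n=qm$. For a sequence $v=(v_0,\dots,v_n)$ of vectors in $\mathbb C^N$ define
$$(\mathcal Dv)_j=v_j-B_jv_{j-1}\quad(1\le j\le n),\qquad Ev=(v_0,0,\dots,0,v_n),$$
and consider the Hermitian matrix
$$L=\begin{pmatrix}E&\mathcal D^*\\\mathcal D&0\end{pmatrix}.$$
The change of variables $v\mapsto(v_0,\mathcal Dv)$ is unipotent, and on $\ker\mathcal D$ we have $\|Ev\|^2=\|v_0\|^2+\|B^mv_0\|^2$. Hence $\log|\det L|=\Phi_m(A,r)$.

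Let $\nu_N$ be the eigenvalue counting measure of $L$ divided by $N$. Let $\nu$ be the spectral measure, with respect to $\Tr\otimes\tau$, of the same block operator built from $x$. Both measures have mass $2n+1$. The preceding computation also holds for the Fuglede--Kadison determinant, so
\begin{equation}\label{eq:logint}
\frac1N\Phi_m(A,r)=\int\log|\lambda|\,d\nu_N,\qquad\phi_m(r)=\int\log|\lambda|\,d\nu .
\end{equation}
Although $B^m$ can be exponentially large, the spectrum of $L$ near zero obeys bounds that are polynomial in $m$.

\begin{lemma}\label{lem:small}
\textup{(a)} For all $h>0$ we have $\nu((-h,h))\le Cmh^{1/(2q)}$.

\textup{(b)} If $s_N(A-z)\ge N^{-a}$ at all roots of $p(z)^m=r^m$, then $\|L^{-1}\|\le N^{C}$, where $C$ may depend on $a$.
\end{lemma}

\begin{proof}
For $v'=(v_0,\dots,v_{n-1})$ let $\mathcal Cv'=\mathcal D(v',v_0)$. This is the periodic version of $\mathcal D$, and
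$$\|\mathcal Cv'\|\le\|\mathcal Dv\|+\sqrt2\|Ev\|,\qquad\|\mathcal C^*w\|\le\sqrt2\|\mathcal D^*w\| .$$
Let $0<\theta\le1$, and let $(v,w)$ be a unit vector with $\|\mathcal Cv'\|\ge\theta\|v'\|$ and $\|\mathcal C^*w\|\ge\theta\|w\|$. Suppose that $\epsilon=\|L(v,w)\|\le1$. Then
$$\|Ev\|^2=\langle Ev+\mathcal D^*w,v\rangle-\langle w,\mathcal Dv\rangle\le\epsilon .$$
Therefore $\|v_n\|\le\sqrt\epsilon$, $\theta\|v'\|\le3\sqrt\epsilon$ and $\theta\|w\|\le3\sqrt\epsilon$. This forces $\epsilon\ge\theta^2/19$. It follows that
\begin{equation}\label{eq:dim}
\dim\{|L|<\theta^2/19\}\le2\dim\{|\mathcal C|<\theta\} .
\end{equation}
Here $\dim$ is the dimension of the spectral subspace, understood as the von Neumann dimension when $A$ is replaced by $x$.

The discrete Fourier transform splits $\mathcal C$ into $m$ blocks $\mathcal C_\omega$, $\omega^m=1$, which act on sequences with $v_{j+q}=\omega v_j$. If $\mathcal C_\omega v=w$, then $v_j=B_jv_{j-1}+w_j$ for $1\le j\le q$. With $R=\max_j(1+\|B_j\|)^q$ this gives
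$$\|(\omega-B)v_0\|\le CR\|w\|,\qquad\|v\|\le CR(\|v_0\|+\|w\|).$$
Moreover, $B-\omega=\prod_jb(A-z_j)$, where the $z_j$ are the roots of $p(z)=\omega r$. Under the hypothesis of (b) we get $\|\mathcal C^{-1}\|\le N^C$, and (b) follows from \eqref{eq:dim}.

For $x$ we have $R\le C$. By \eqref{eq:wegner}, the operator $\prod_j(x-z_j)$ is bounded below by $h^q$ on a subspace of codimension at most $Ch$. Hence $\dim\{|\mathcal C|<\theta\}\le Cm\theta^{1/q}$, and (a) follows from \eqref{eq:dim}.
\end{proof}

Put $G_N(\eta)=\int\frac{\eta}{\lambda^2+\eta^2}\,d\nu_N=\frac1N\operatorname{Im}\Tr(L-i\eta)^{-1}$, and define $G(\eta)$ in the same way from $\nu$.

\begin{lemma}\label{lem:stieltjes}
For all $\eta>0$ we have $\Exp|G_N(\eta)-G(\eta)|\le Cm^2N^{-1/2}(\eta^{-2}+\eta^{-5})$.
\end{lemma}

\begin{proof}
We have $L=L_0\otimes1+L_1\otimes A+L_1^*\otimes A^*$, where $L_0,L_1$ are scalar matrices of size $2n+1$ and $\|L_1\|\le C$. The derivative of $L$ in an entry of $X$ has norm at most $CN^{-1/2}$ and rank at most $Cm$. So the partial derivatives of $G_N(\eta)$ of order $j\le3$ are bounded by $CmN^{-1-j/2}\eta^{-j-1}$.

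The bound for $j=1$ and the Efron--Stein inequality show that the standard deviation of $G_N(\eta)$ is at most $CmN^{-1/2}\eta^{-2}$. At the same cost in expectation we replace the diagonal entries by Gaussian variables of variance $1+\rho$. Next we replace the pairs $(X_{ij},X_{ji})$, one at a time, by Gaussian pairs with the same covariance. By Taylor's formula and the bound for $j=3$, this changes $\Exp G_N(\eta)$ by at most $CmN^{-1/2}\eta^{-4}$ in total.

Apply Proposition \ref{prop:bbh} to the resulting matrix $L$. The two norms on its right side are at most $C$ and $Cm/N$. So passing to the free model changes $\Exp G_N(\eta)$ by at most $Cm^2N^{-1}\eta^{-5}$.

The free model of $A$ is an operator-valued elliptic element. Its covariance preserves scalars, because $\Exp AA^*=\Exp A^*A=1+\rho/N$ and $\Exp A^2=\rho+1/N$. Its real and imaginary parts are therefore free semicircular elements with variances $(1\pm\rho)(1\pm1/N)/2$. It thus has the $*$-distribution of an element within distance $C/N$ of $x$. This gives a last error $CmN^{-1}\eta^{-2}$.
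\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mod}]
Take a grid of mesh $N^{-6\kappa}$ in $\Lambda$. There are $O(N^{7\kappa})$ pairs $(m,r)$ with $m\le N^\kappa$ and $r$ in the grid. By Proposition \ref{prop:lsv} and Lemma \ref{lem:small}(b), there is an event $\Omega$ of probability $1-o(1)$ on which $\|L^{-1}\|\le N^C$ for all these pairs.

Fix one pair and put $\eta=N^{-1/10}$. Since $\nu_N$ and $\nu$ have equal masses,
$$\int\log|\lambda+i\eta|\,d(\nu_N-\nu)=-\int_\eta^\infty(G_N(y)-G(y))\,dy .$$
By Lemma \ref{lem:stieltjes}, the expected absolute value of this quantity is at most $Cm^2N^{-1/10}$.

It remains to remove $\eta$. Lemma \ref{lem:small}(a) gives
$$\eta G(\eta)\le\int\log(1+\eta^2/\lambda^2)\,d\nu\le Cm\eta^{1/(2q)} .$$
For $0\le a\le N^C$ we have $\log(1+a)\le C'\frac a{1+a}\log N$. So on $\Omega$
$$\int\log(1+\eta^2/\lambda^2)\,d\nu_N\le C\eta G_N(\eta)\log N ,$$
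and the expectation of the right side is controlled by Lemma \ref{lem:stieltjes}. In view of \eqref{eq:logint},
$$\Exp\Big[\mathbf 1_\Omega\Big|\frac1N\Phi_m(A,r)-\phi_m(r)\Big|\Big]\le Cm^2N^{-1/(20q)}\log N\le CN^{-13\kappa}\log N .$$
By Markov's inequality and the union bound, with probability $1-o(1)$ the difference is at most $N^{-5\kappa}$ for all pairs. Both functions are $Cm$-Lipschitz in $r$, which extends the estimate from the grid to $\Lambda$.
\end{proof}

\section{High Powers}\label{sec:high}

Beyond the range of Proposition \ref{prop:mod}, polynomial bounds on spectral projections are all that we need. Let $\Pi_r$ be the Riesz projection of $A$ for the eigenvalues with $|p|>r$, and keep the notation $B=p(A)/r$. In the expression $B^{-j}\Pi_r$ the inverse is taken on the range of $\Pi_r$.

\begin{definition}
Given a constant $C_1$, we call $r$ \emph{tame} if
$$\|B^j(1-\Pi_r)\|+\|B^{-j}\Pi_r\|\le N^{C_1}\qquad\text{for all }j\ge0 .$$
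\end{definition}

\begin{lemma}\label{lem:tame}
For a suitable $C_1$, with probability tending to one, every $r\in\Lambda$ at distance at least $N^{-K-3}$ from all the numbers $|p(\lambda_j)|$ is tame. In the Gaussian case every $r\in\Lambda$ is tame with probability tending to one.
\end{lemma}

\begin{proof}
Put $K'=K+3$ and $V(\zeta)=\log\|(\zeta-p(A))^{-1}\|$. Factor $\zeta-p(A)$ into linear terms and apply Proposition \ref{prop:lsv}. For a suitable $a$ we get $\Pr\{V(\zeta)>a\log N\}\le N^{-2K'-4}$ for all $\zeta$ in a fixed large disc. By Fubini's theorem, with probability $1-o(1)$ the set $\{V>a\log N\}$ has area at most $N^{-2K'-3}$ in this disc.

Let $|\zeta|\in\Lambda$, and suppose that $\zeta$ is at distance at least $N^{-K'}$ from the spectrum of $p(A)$. On the disc of radius $N^{-K'}/2$ around $\zeta$, the function $V$ is subharmonic. There it is at most $CN\log N$, because $\|M^{-1}\|\le\|M\|^{N-1}/|\det M|$. The mean value inequality gives $V(\zeta)\le a\log N+1$.

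Up to sign, $B^j(1-\Pi_r)$ for $j\ge0$ and $B^{-j}\Pi_r$ for $j\ge1$ are the integrals
$$\frac1{2\pi i}\int_{|\zeta|=r}(\zeta/r)^{\pm j}(\zeta-p(A))^{-1}\,d\zeta .$$
This proves the first claim.

In the Gaussian case $A=A'+\epsilon G$, where $\epsilon>0$ is fixed, $G$ is a normalized real Ginibre matrix independent of $A'$, and $\|A'\|\le C$ with probability $1-o(1)$. By \cite[Theorem 1.7]{BGKS}, such a matrix has an eigenvector matrix of condition number at most $N^4$ with probability $1-o(1)$. Then every $r$ is tame.
\end{proof}

We work on the events of Proposition \ref{prop:mod} and Lemma \ref{lem:tame}, so the rest of this section is deterministic. Every $r\in\Lambda$ is within $N^{-K-1}$ of a tame value. Define
$$D_\infty(A,r)=\log\det\big(|\Pi_r|^2+|1-\Pi_r|^2\big),\qquad m_0=\lfloor N^{\kappa/2}\rfloor ,$$
and let $n_r$ be the number of $j$ with $\big||p(\lambda_j)|-r\big|\le2m_0^{-1/2}$.

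\begin{lemma}\label{lem:freeze}
Let $r\in\Lambda$ be tame. Then $|D_m(A,r)|\le CN\log N$ for all $m$, and
$$|D_m(A,r)-D_\infty(A,r)|\le C(n_r+1)\log N\qquad\text{for all }m\ge m_0 .$$
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_r$ and consider the $2N\times N$ matrices
$$Z_m=\begin{pmatrix}1\\B^m\end{pmatrix}(1-\Pi+B^{-m}\Pi)=\begin{pmatrix}1-\Pi+B^{-m}\Pi\\\Pi+B^m(1-\Pi)\end{pmatrix},\qquad Z_\infty=\begin{pmatrix}1-\Pi\\\Pi\end{pmatrix}.$$
Then $D_m(A,r)=\log\det Z_m^*Z_m$ for all $m\le\infty$. Each $Z_m$ has the left inverse $(1-\Pi,\ \Pi)$. By tameness, all singular values of all $Z_m$ lie in $[N^{-C},N^C]$. This gives the first bound.

Choose tame values $r_-<r<r_+$ with $m_0^{-1/2}\le|r_\pm-r|\le2m_0^{-1/2}$. Then
$$Z_m-Z_\infty=\begin{pmatrix}B^{-m}\Pi_{r_+}\\B^m(1-\Pi_{r_-})\end{pmatrix}+\begin{pmatrix}B^{-m}(\Pi-\Pi_{r_+})\\B^m(\Pi_{r_-}-\Pi)\end{pmatrix}.$$
For $m\ge m_0$ the first term has norm at most $2N^{C_1}e^{-\sqrt{m_0}/C}$. Adding it to $Z_\infty$ changes the log-determinant by $o(1)$. The second term has rank at most $n_r$. By the interlacing of singular values, it changes the log-determinant by at most $Cn_r\log N$.
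\end{proof}

We next locate the numbers $|p(\lambda_j)|$. Put
$$\ell_N(r)=\frac1N\sum_j\log^+\frac{|p(\lambda_j)|}r,\qquad u_N(r)=\frac1N\#\{j:|p(\lambda_j)|>r\}.$$
For $m\le N^\kappa$, Proposition \ref{prop:mod} reads
\begin{equation}\label{eq:Dmod}
\frac1ND_m(A,r)=J(r)+\Rem_m(r)+2m\big(\ell(r)-\ell_N(r)\big)+O(N^{-4\kappa}).
\end{equation}
Take $m=\lfloor N^\kappa\rfloor$ and use the first bound of Lemma \ref{lem:freeze}. This gives
\begin{equation}\label{eq:ell}
|\ell_N(r)-\ell(r)|\le CN^{-\kappa}\log N
\end{equation}
for tame $r$, and hence on $\Lambda$ by Lipschitz continuity. The functions $\ell_N$ and $\ell$ are convex in $\log r$, with right derivatives $-u_N$ and $-u$. Difference quotients with step $N^{-\kappa/2}$ give
\begin{equation}\label{eq:count}
|u_N(r)-u(r)|\le CN^{-\kappa/2}\log N\qquad(r\in\Lambda).
\end{equation}
In particular, $n_r\le CN^{1-\kappa/4}$.

Put $\epsilon_m=m^{-1}\log^2m+N^{-\kappa/4}\log N$, with the first term omitted for $m=\infty$. We claim that
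\begin{equation}\label{eq:D}
\frac1ND_m(A,r)=J(r)+O(\epsilon_m)
\end{equation}
for all tame $r\in\Lambda$ and $2\le m\le\infty$, and also for all $r\in\Lambda$ and $2\le m\le N^K$. For $m\le m_0$ this follows from \eqref{eq:Dmod}, \eqref{eq:ell} and Proposition \ref{prop:free}. For $m>m_0$ and tame $r$, Lemma \ref{lem:freeze} reduces it to the case $m=m_0$. Finally, $D_m(A,r)/N$ is $Cm$-Lipschitz in $r$. So for $m\le N^K$ we can move to a nearby tame value and use \eqref{eq:geo3}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $\Lambda$ with $r([\alpha_1,\alpha_2])$ in its interior. For every $m$ allowed in the theorem, \eqref{eq:D} holds on all of $\Lambda$. Use the variable $y=2m\log r$, and put $y_j=\log s_j(p(A)^m)^2$ and $y_j'=\log|p(\lambda_j)|^{2m}$. Define
$$\Phi(y)=\frac1N\sum_j\log(1+e^{y_j-y}),$$
$$\Psi(y)=\frac1N\sum_j(y_j-y)_+,\qquad\Theta(y)=\frac1N\sum_j(y'_j-y)_+ .$$
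The minimum of $\Psi(y)+ky/N$ equals $\frac1N\sum_{j\le k}y_j$ and is attained at $y_k$. The same is true for $\Theta$ and the $y_j'$. Hence
\begin{equation}\label{eq:legendre}
(\Psi-\Theta)(y_k)\le\frac1N\sum_{j\le k}(y_j-y_j')\le(\Psi-\Theta)(y_k').
\end{equation}
By \eqref{eq:count} and \eqref{eq:geo3}, $|p(\lambda_k)|=r(k/N)+O(N^{-\kappa/2}\log N)$. By \eqref{eq:D}, $\Phi=\Theta+J(r)+O(\epsilon_m)$.

Since $\Psi\le\Phi$, the middle term of \eqref{eq:legendre} is bounded above by a constant, and it is nonnegative by Weyl's inequality. This settles bounded $m$, so let $m$ be large.

A unit step in $y$ changes $r$ by $O(1/m)$. Thus \eqref{eq:count}, \eqref{eq:geo3} and \eqref{eq:D} give $\Phi(y)-\Phi(y+1)=u(r)+O(\epsilon_m)$. The second difference of $\Phi$ with unit step is therefore $O(\epsilon_m)$. For real $a$,
$$0\le\log(1+e^a)-a_+\le e^{-|a|}\le C\log\frac{(1+e^{a+1})(1+e^{a-1})}{(1+e^a)^2} .$$
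Summing over $a=y_j-y$, we find that $\Phi-\Psi=O(\epsilon_m)$. Consequently
\begin{equation}\label{eq:Psi}
\Psi(y)-\Theta(y)=J(r)+O(\epsilon_m).
\end{equation}

The fraction of indices $j$ with $y_j>y$ lies between $\Psi(y)-\Psi(y+1)$ and $\Psi(y-1)-\Psi(y)$. So it equals $u(r)+O(\epsilon_m)$, and \eqref{eq:geo3} gives $e^{y_k/(2m)}=r(k/N)+O(\epsilon_m)$. By \eqref{eq:Psi} and \eqref{eq:geo3}, both ends of \eqref{eq:legendre} equal $I(k/N)+O(\epsilon_m\log(1/\epsilon_m))$. This proves the theorem with $\gamma=\kappa/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:angles}]
Let $r$ be the midpoint of $|p(\lambda_{k+1})|$ and $|p(\lambda_k)|$. By \eqref{eq:count}, $r=r(k/N)+O(N^{-\kappa/2}\log N)$, and $r$ is tame by Lemma \ref{lem:tame}. In a suitable orthonormal basis $\Pi_r=\left(\begin{smallmatrix}1&Y\\0&0\end{smallmatrix}\right)$, and the singular values of $Y$ are the numbers $\cot\theta_j$. Hence
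$$D_\infty(A,r)=\log\det\begin{pmatrix}1&Y\\Y^*&1+2Y^*Y\end{pmatrix}=\log\det(1+Y^*Y)=-\sum_j\log\sin^2\theta_j .$$
Now apply \eqref{eq:D} with $m=\infty$, together with \eqref{eq:geo3}.
\end{proof}

\section{Individual Singular Values}\label{sec:single}

In this section $p(z)=z$, so $\kappa=1/300$. On $(0,1+|\rho|)$ the function $u$ is continuously differentiable and $u'<0$. Indeed, $-\pi c\,u'(r)$ is the length of the part of the circle $|z|=r$ that lies in $\El$. By Proposition \ref{prop:free}, $I$ is continuously differentiable and $I'(\alpha)=J'(r)/u'(r)$ at $r=r(\alpha)$.

Theorem \ref{th:main} is not precise enough to determine a single singular value up to a factor $1+o(1)$. For this we use the estimate of $\Rem_m'$ and a Tauberian argument of Wiener's type.

\begin{lemma}\label{lem:tauber}
Let $m\to\infty$ and $r_m\to r_0\in(0,1+|\rho|)$. Let $H_m$ be probability measures on $[0,\infty)$ such that
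\begin{equation}\label{eq:hyp}
\int\frac{s}{s+r^{2m}}\,H_m(ds)=u(r)-\frac{rJ'(r)}{2m}+o(1/m)
\end{equation}
uniformly in a neighborhood of $r_0$. Then for every real $y$
$$h_m(y):=2m\big[H_m\big((r_m^{2m}e^y,\infty)\big)-u(r_m)\big]\to h(y):=r_0\big(u'(r_0)y-J'(r_0)\big).$$
\end{lemma}

\begin{proof}
Let $\psi(y)=e^y/(1+e^y)^2$ be the logistic density. Then
$$(h_m*\psi)(y)=2m\Big[\int\frac{s}{s+r_m^{2m}e^y}\,H_m(ds)-u(r_m)\Big].$$
Apply \eqref{eq:hyp} at $r=r_me^{y/(2m)}$. This shows that $h_m*\psi\to h$ pointwise, and that $|(h_m*\psi)(y)|\le C(1+|y|)$ for $|y|\le m/C$. For other $y$ the same bound follows from $|h_m|\le2m$.

The function $h_m$ is nonincreasing and $\psi$ is bounded below on $[-1,1]$. So the variation of $h_m$ on $[y,y+1]$ is at most
$$C\big[(h_m*\psi)(y)-(h_m*\psi)(y+1)\big]\le C(1+|y|).$$
Since $\psi$ decays exponentially, both $h_m-h_m*\psi$ and $h_m$ are bounded in modulus by $C(1+|y|)$.

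By Helly's theorem, every subsequence of $h_m$ has a further subsequence with a monotone pointwise limit $\tilde h$. Dominated convergence gives $\tilde h*\psi=h=h*\psi$. The function $\tilde h-h$ is a tempered distribution, and $\psi$ is a Schwartz function whose Fourier transform $\pi\xi/\sinh\pi\xi$ has no real zeros. Therefore $\tilde h=h$ almost everywhere, and then everywhere by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
We have
$$-r\phi_m'(r)=2m\int\frac{s}{s+r^{2m}}\,F_m(ds),\qquad-r\ell'(r)=u(r).$$
By Proposition \ref{prop:free}, the measures $F_m$ satisfy \eqref{eq:hyp}. Apply Lemma \ref{lem:tauber} with $r_m=r_0=r(\alpha)$. The function $h$ is strictly decreasing and vanishes at $I'(\alpha)$. So the mass of $F_m$ above $r(\alpha)^{2m}e^y$ is eventually greater than $\alpha$ if $y<I'(\alpha)$, and eventually smaller if $y>I'(\alpha)$. This proves (1).

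For (2), regard $\Phi_m(A,r)/N$ and $\phi_m(r)$ as functions of $y=2m\log r$. Their second derivatives lie in $[0,1/4]$. On the event of Proposition \ref{prop:mod}, their first derivatives therefore differ by $O(N^{-2\kappa})=o(1/m)$. Thus the empirical distribution of the numbers $s_j(A^m)^2$ satisfies \eqref{eq:hyp}, uniformly on this event.

Apply Lemma \ref{lem:tauber} with $r_m=r(k/N)$ along any sequence of outcomes in these events. As in part (1), we get $s_k(A^m)^2/r(k/N)^{2m}\to e^{I'(\alpha)}$. Finally, \eqref{eq:count} gives $|\lambda_k|=r(k/N)+O(N^{-1/600}\log N)$ with probability tending to one. Since $m\le N^{1/1000}$, it follows that $|\lambda_k|^{2m}/r(k/N)^{2m}\to1$.
\end{proof}

\section{Conclusions}

We have found the term that follows the exponential order in the bulk singular values of high powers of an elliptic matrix. It depends on the law of the entries only through $\rho$. To leading order, each pair of eigenvalues $z,w$ on opposite sides of the cut contributes $(1-\rho^2)/(N|z-w|^2)$. For one eigenvalue against all the others, this is the eigenvector overlap formula of \cite{CM,BD}. Theorem \ref{th:angles} is a counterpart for a positive fraction of the spectrum, and it holds for non-Gaussian entries. Angles between spectral subspaces of limiting operators were studied in \cite{DK}.

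Singular values of long products of independent Gaussian matrices are well understood (see \cite{LWW} and the references there). For powers of one matrix, the closest work that we know, apart from \cite{AGT,AT}, concerns moments. Mixed moments of elliptic matrices were computed in \cite{De}, and the Hilbert--Schmidt norm of the matrix exponential in \cite{EKR}. The mean square singular value of a Ginibre power with growing $m$ was analyzed in \cite{SD}; it changes its behavior at $m\asymp\sqrt N$. Theorem \ref{th:main} shows that the bulk defect in Weyl's inequality has no such transition at leading order.

The exponent $1/1000$ in Theorem \ref{th:single} has not been optimized. We have not determined how fast $m$ may grow before the individual ratios $s_k(A^m)/|\lambda_k|^m$ cease to be asymptotically deterministic. The edges $k/N\to0$ and $k/N\to1$ are also outside the scope of our theorems.

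\end{document}
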